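# Undecidability of Deadlocks and Optimal Cutoffs in One-Clock Disjunctive Timed Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a disjunctive timed network, identical timed automata interact by testing whether another process occupies a given guard location. If there are $k$ guard locations and none has an invariant, then $m+k$ processes exhibit every behavior that $m$ processes can have in a network of any size. We prove two limits on improving this cutoff. Both hold in dense time, with one clock per process and no invariants. First, no computable cutoff exists for global deadlocks: detecting them is undecidable already for $k=2$. Second, for $m=1$ and every even $k\ge2$, it is undecidable whether the least cutoff of a given automaton is $k+1$ or $k/2+1$. Hence no algorithm computes cutoffs within a factor $2-\varepsilon$ of the optimum. We also show that timelock detection is undecidable if one location that is not a guard location has an invariant.

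## 1 Introduction

A distributed protocol should be correct for every number of participants. A common way to check this is to find a *cutoff*, a network size that already shows all relevant behaviors. The method is useful to the extent that cutoffs exist for the properties of interest and are small. Size matters especially for timed automata [3], where every additional process brings its own clocks.

*Disjunctive timed networks* (DTNs) are among the few timed models that have cutoffs. Their only means of communication is the *location guard*, which permits a transition while some other process is in a specified location. Building on Spalazzi and Spegni [16], André, Eichler, Jacobs and Karra [4] observe that $m+k$ is a cutoff for the timed language of $m$ processes, provided the $k$ guard locations have no invariants. They also describe this language by a summary automaton. They point out that it does not determine global deadlocks, which they leave untreated.

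We ask whether this cutoff can be extended to deadlocks, and whether it can be replaced by the best cutoff for the automaton at hand. Both answers are negative, even for processes with one clock and no invariants.

**Motivating Example: Two Guards and One Helper.** Consider a process with unguarded transitions $\hat q\to f\to g$, and a second branch $\hat q\to q_1\to q_2$ whose transitions are guarded by $f$ and by $g$, respectively. For $m=1$ the general cutoff is 3. Yet two processes suffice, since one helper can first occupy $f$ and then $g$. Now add the clock guard $x=1$ to $f\to g$. A helper seen in $f$ at time 2 can no longer reach $g$, so three processes are needed. The least cutoff thus depends on whether helpers can keep up with every timed sequence of requests.

Alternatively, add the location guard $f$ to $f\to g$, so that a process may leave $f$ only if another one stays. Such *self-guards* also occur in the running examples of [4]. A deadlock may now have one process in $f$, but never two. Asking for a deadlock can therefore single out one process in a network that has no leader.

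**Contributions.** All automata constructed below have one clock.

1. Global deadlock detection is undecidable for DTNs with no invariants, two guard locations and one self-guard. Thus there is no computable deadlock cutoff, although $m+2$ is a language cutoff for the same networks (Theorem 2).
2. Timelock detection is undecidable with two guard locations and one invariant, on a location that is not a guard location (Corollary 1).
3. Without invariants, for $m=1$ and each even $k\ge2$, it is undecidable whether the least cutoff is $k+1$ or $k/2+1$ (Theorem 3). This excludes approximation within any factor below 2 (Corollary 2). For $k\le 1$ the least cutoff is computable.

**Related work.** For finite-state processes with disjunctive guards, there are linear cutoffs both for local properties and for deadlocks [10,8,13]. The special role of self-guards in deadlocks is visible in [8,13]. Tightness of a cutoff in that literature means that some process template needs it. Theorem 3 shows that in the timed case one cannot recognize the templates that do. Networks with a controller and rendezvous have decidable safety problems with one clock [2], and undecidable ones with two [1].

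The closest works are two successors of [4]. André, Jacobs, Karra and Sankur [5] reduce verification of finite local traces of DTNs with arbitrary invariants to verification of a single timed automaton. Their preprint [6] also gives an algorithm for *global reachability*, where the target says which locations are empty and which are occupied, and mentions deadlock detection as an application. Such targets cannot say that a location holds exactly one process. Theorem 2 shows that no extension of the algorithm covers all deadlocks. André, Jacobs and Lefaucheux [7] prove undecidability of global properties with one clock and no invariants, but use an unknown timing parameter. We use no parameters.

Several of our ingredients are known. Fractional parts of time stamps can serve as data values [3,11], and counters can be encoded by giving an increment and its decrement the same value [9]. Lasota and Walukiewicz [14] show that silent transitions make universality of one-clock automata undecidable; our servers in Section 4 use a silent guess in this spirit. Conditions on all processes of a final configuration cause undecidability in timed-arc Petri nets [17] and in broadcast networks with registers [12]. Our task is to make these ideas work with location guards alone. A guard detects neither absence nor multiplicity. Moreover, with a fixed number of guard locations, a process loses its control state whenever it signals.

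**Outline.** Section 2 fixes the model and an encoding of counter machines. Section 3 treats deadlocks, Section 4 treats optimal cutoffs, and Section 5 concludes.

## 2 Preliminaries

We use the model of [4], restricted to one clock $x$ with values in $\mathbb R_{\ge0}$.

**Guarded Timed Automaton (gTA).** A gTA $A$ has finitely many locations, an initial location $\hat q$, and finitely many transitions. A transition has a source, a target, a clock guard, an optional reset of $x$, and an optional location guard. Clock guards are conjunctions of comparisons of $x$ with natural numbers. A location may have an invariant of the same form. A *guard location* is one that occurs as a location guard. A *self-guard* is a location guard equal to the source of its transition.

We write $|x-d|<1$ for $d-1<x<d+1$. The guard $0<|x-d|<1$ abbreviates two transitions, one for each open interval.

**Networks.** The network $A^n$, for $n\ge1$, consists of $n$ copies of $A$, called processes. They start in $\hat q$ with clock value 0. In a delay step, all clocks advance equally, subject to the invariants. In a discrete step, one process takes a transition whose clock guard holds. If the transition has location guard $\gamma$, a *different* process must be in $\gamma$. Several discrete steps can happen in sequence at the same time. A *computation* is a finite or infinite sequence of steps from the initial configuration. The DTN $A^\infty$ is the family of all $A^n$.

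### 2.1 Parameterized Verification Problems

**Cutoffs.** The projection of a computation to processes $1,\dots,m$ is the sequence of their discrete steps, with global time stamps. This is the projection of [4] up to stuttering. Let $\mathcal L_m(A^n)$ be the set of these projections, and let $\mathcal L_m(A^\infty)=\bigcup_{n\ge m}\mathcal L_m(A^n)$. A number $c$ is a *cutoff* for $A$ and $m$ if $\mathcal L_m(A^c)=\mathcal L_m(A^\infty)$.

**Theorem 1 ([4, Theorem 1], based on [16]).** *If $A$ has at most $k$ guard locations and none has an invariant, then $m+k$ is a cutoff for $A$ and $m$.*

For $A$ without invariants, let $\mathrm{opt}(A)$ be the least cutoff for $m=1$. Every larger number is also a cutoff, since extra processes can stay in $\hat q$.

**Deadlocks and Timelocks.** A configuration is a *deadlock* if no discrete step is possible, either immediately or after a delay. (The stuttering steps of [4] do not count.) It is a *timelock* if the durations of all step sequences from it have a common finite bound. *Deadlock detection* asks, given $A$, whether some $A^n$ can reach a deadlock. *Timelock detection* is defined likewise.

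### 2.2 Counter Machines and Phases

A two-counter machine $M$ has finitely many states and instructions numbered $1,\dots,R$. Instruction $j$ leads from one state to another and performs an operation $\mathrm{op}(j)$. This is one of $\mathsf{inc}_\kappa$, $\mathsf{dec}_\kappa$, $\mathsf{zero}_\kappa$, where $\kappa\in\{1,2\}$ names a counter. A decrement requires a positive counter, and a zero test requires an empty one.

The machine *halts* if some run from the initial state $p_0$ with empty counters reaches the state $p_h$. We assume that $p_0\ne p_h$, that some instruction leaves $p_0$, and that both counters are empty whenever $p_h$ is reached. Halting is $\Sigma^0_1$-complete [15].

A *word* is a sequence $(e_1,\varphi_1)\cdots(e_N,\varphi_N)$ of *rounds*, each with an instruction $e_i$ and a *phase* $\varphi_i\in[0,1)$. For every $\varphi\in[0,1)$, the *$\varphi$-monitor* reads the word. It has states $0,1,2,\mathsf{err}$ and starts in $0$. State $\kappa$ means that phase $\varphi$ stores one unit of counter $\kappa$. Round $i$ is a *hit* if $\varphi_i=\varphi$, and a *miss* otherwise.

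- On a hit, $\mathsf{inc}_\kappa$ leads from $0$ to $\kappa$, $\mathsf{dec}_\kappa$ leads from $\kappa$ to $0$, and a zero test leads from $0$ to $0$. All other cases lead to $\mathsf{err}$.
- On a miss, $\mathsf{zero}_\kappa$ leads from $\kappa$ to $\mathsf{err}$. In all other cases the state is unchanged.

A word is *valid* if $e_1\cdots e_N$ is a path from $p_0$ to $p_h$ and no monitor reaches $\mathsf{err}$.

**Lemma 1.** *$M$ halts iff there is a valid word.*

*Proof.* Given a valid word, let the value of counter $\kappa$ be the number of monitors in state $\kappa$. In each round, only the monitor that is hit can change state. So $\mathsf{inc}_\kappa$ adds one to this number and $\mathsf{dec}_\kappa$ subtracts one. The operation $\mathsf{zero}_\kappa$ changes nothing and occurs only when the number is 0. This yields a halting run.

Given a halting run, pair each decrement with an earlier, still unpaired increment of the same counter. All increments get paired, since the counters end empty. No $\mathsf{zero}_\kappa$ lies between the members of a pair for counter $\kappa$. Give each pair and each zero test its own phase. The resulting word is valid. ∎

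We call a word obtained by the last construction *canonical*.

## 3 Deadlock Detection

We construct a gTA $A_M$ with two guard locations $f$ and $g$. A process acts either as a *beacon*, which announces instructions by instantaneous visits to $g$, or as a *follower*, which replies by instantaneous visits to $f$. A follower that acknowledges an increment keeps its phase until the matching decrement. A follower that cannot complete its checks can always move, and so prevents a deadlock. A self-guard excludes a second beacon.

### 3.1 The Construction

Let $L=4(R+1)$ and $H=L(R+1)$, and put

$$a_j=4H+Lj\quad(0\le j\le R),\qquad b_j=4j,\quad d_j=a_j+b_j\quad(1\le j\le R).$$

Index $0$ stands for a final command *stop*. In a round for instruction $j$, the beacon waits about $a_j$ time units for a reply, and visits $g$ exactly $b_j$ units after it. The follower forgets $j$ when it passes through $f$, but recovers it from the second delay.

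The transitions are listed below. Here $1\le j\le R$ unless stated otherwise, and $z$ ranges over the numbers $b_j+1$ and $d_j$. There are no invariants.

| | Transition | Clock guard | Location guard | Reset | Present if |
|---|---|---|---|---|---|
| B1 | $\hat q\to g$ | $x=0$ | | | |
| B2 | $g\to\mathsf{wait}$ | $x=0$ | | | |
| B3 | $\mathsf{wait}\to\mathsf{go}_j$ | $\lvert x-a_j\rvert<1$ | $f$ | yes | |
| B4 | $\mathsf{go}_j\to g$ | $x=b_j$ | | yes | |
| B5 | $\mathsf{wait}\to f$ | $\lvert x-a_0\rvert<1$ | $f$ | | |
| F1 | $\hat q\to\mathsf{idle}_{p_0}$ | $x=0$ | $g$ | | |
| F2 | $\mathsf{idle}_p\to\mathsf{idle}_{p'}$ | $\lvert x-d_j\rvert<1$ | $g$ | yes | $j$ leads from $p$ to $p'$ |
| F3 | $\mathsf{idle}_p\to f$ | $\lvert x-a_j\rvert<1$ | | yes | $j\ge1$ is not a decrement, or $j=0$ and $p=p_h$ |
| F4 | $f\to\mathsf{out}$ | $x=0$ | | | |
| F5 | $\mathsf{out}\to\mathsf{hold}_{\kappa,b_j+1}$ | $x=b_j$ | $g$ | | $\mathrm{op}(j)=\mathsf{inc}_\kappa$ |
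| F6 | $\mathsf{out}\to\mathsf{done}$ | $x=b_j$ | $g$ | | $j$ is not an increment |
| F7 | $\mathsf{out}\to\mathsf{done}$ | $x=2H$ | $f$ | | |
| F8 | $\mathsf{hold}_{\kappa,z}\to\mathsf{tok}_\kappa$ | $x=z$ | | yes | |
| F9 | $\mathsf{tok}_\kappa\to\mathsf{hold}_{\kappa,d_j}$ | $0<\lvert x-(d_j-1)\rvert<1$ | $g$ | | $\mathrm{op}(j)\ne\mathsf{zero}_\kappa$ |
| F10 | $\mathsf{tok}_\kappa\to f$ | $x=a_j-1$ | | yes | $\mathrm{op}(j)=\mathsf{dec}_\kappa$ |
| E1 | $q\to\mathsf{busy}$ | $x>0$ | | | $q\notin\{f,\mathsf{done},\mathsf{busy}\}$ |
| E2 | $f\to\mathsf{busy}$ | $x>0$ | $f$ | | |
| E3 | $\mathsf{busy}\to g$ | | | | |

The only self-guard is that of E2. Transitions F4 and E1–E3 give the following description of deadlocks.

> (∗) A configuration is a deadlock iff all processes are in $\mathsf{done}$, except possibly one that is in $f$ with $x>0$.

### 3.2 Correctness

**Lemma 2.** *If $M$ halts, then some $A_M^n$ reaches a deadlock.*

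*Proof.* Take a canonical word with $N$ rounds. Put $t_0=0$ and, for $1\le i\le N$,

$$n_i=d_{e_1}+\dots+d_{e_i},\qquad t_i=n_i+\varphi_i,\qquad s_i=t_i-b_{e_i}.$$

Then $|s_i-t_{i-1}-a_{e_i}|<1$. Let $s_{N+1}=t_N+a_0$.

We use one beacon, one follower for each round that is not a decrement, and one last follower. The beacon passes through $g$ at each $t_i$, takes B3 for $e_i$ at $s_i$ for $i\le N$, and takes B5 at $s_{N+1}$. All followers take F1 at time 0. Every guarded step is scheduled during the visit that enables it.

The follower for round $i$ takes F2 at $t_1,\dots,t_{i-1}$ and passes through $f$ at $s_i$ by F3 and F4. If $e_i$ is a zero test, it takes F6 at $t_i$. Otherwise $e_i$ increments some counter $\kappa$ and is paired with a round $i'$. The follower then takes F5 at $t_i$ and enters $\mathsf{tok}_\kappa$ at the times $n_l+1+\varphi_i$, for $i\le l<i'$. For $i<l<i'$, its clock at time $t_l$ is $d_{e_l}-1+\varphi_l-\varphi_i$. Since $\varphi_l\neq\varphi_i$ and $\mathrm{op}(e_l)\ne\mathsf{zero}_\kappa$, it can take F9 at that time. It takes F10 and F4 at time $n_{i'-1}+\varphi_i+a_{e_{i'}}=s_{i'}$, and F6 at $t_{i'}$.

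The last follower reaches $\mathsf{idle}_{p_h}$ by F2 and passes through $f$ at $s_{N+1}$. It takes F7 after $2H$ time units, when the beacon is in $f$. Thus a follower visits $f$ at every $s_i$, as the beacon requires. The final configuration is a deadlock by (∗). ∎

**Lemma 3.** *If some $A_M^n$ reaches a deadlock, then $M$ halts.*

*Proof.* Fix a computation that ends in a deadlock. We extract a valid word from it.

*Step 1: there is exactly one beacon.* After E1 or E2, a process has $x>0$ forever and is confined to $\mathsf{busy}$ and $g$. By (∗), these transitions are not used. So each process leaves $\hat q$ by B1, as a beacon, or by F1, as a follower.

A beacon enters $f$ only with $x>0$, so it cannot take F4 and never reaches $\mathsf{done}$. By (∗), there is at most one beacon, and it ends in $f$. Followers never visit $g$, but F1 requires a process there. Hence there is exactly one beacon, and all followers end in $\mathsf{done}$.

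The beacon's visits to $g$ begin and end with $x=0$, so they take no time. Call their times $0=t_0<\dots<t_N$ *ticks*. The followers' visits to $f$ also take no time; call them *replies*. For $1\le i\le N$, let $s_i$ be the time of the beacon's $i$-th use of B3, and $e_i$ its index. Let $s_{N+1}$ be the time of B5, and $e_{N+1}=0$. There is a reply at every $s_i$, and

$$|s_i-t_{i-1}-a_{e_i}|<1\quad(i\le N+1),\qquad t_i=s_i+b_{e_i}\quad(i\le N).\tag{1}$$

Every sum $a_j+b_l$ lies in $[4H+4,\,5H-4]$. In particular,

$$4H<t_i-t_{i-1}<5H-1.\tag{2}$$

Let $\varphi_i$ be the fractional part of $t_i$. We show that $(e_1,\varphi_1)\cdots(e_N,\varphi_N)$ is valid.

*Step 2: delays determine instructions.* For ticks $t_i,t_{i'}$, and for $0\le j\le R$ and $1\le l\le R$,

$$|t_{i'}-t_i-(a_j+b_l)|<2\quad\text{implies}\quad i'=i+1\ \text{ and }\ j=l=e_{i+1}.\tag{3}$$

Indeed, $0<t_{i'}-t_i<5H$, so $i'=i+1$ by (2). By (1), the numbers $a_j+b_l$ and $d_{e_{i+1}}$ differ by less than 3. Both are multiples of 4, so they are equal. Reducing modulo $L$ gives $l=e_{i+1}$, and then $j=e_{i+1}$.

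*Step 3: followers skip no tick.* Consider a follower that enters $\mathsf{idle}_p$. By induction, applying (3) to each use of F2, it does so at some tick $t_i$ with $x=0$, and $e_1\cdots e_i$ is a path from $p_0$ to $p$.

Next consider a follower that takes F5 or F9 at tick $t_i$. It enters $\mathsf{tok}_\kappa$ and resets its clock at a time in $(t_i,t_i+2)$. If it then takes F9 with index $j$, it does so at a tick in $(t_i+d_j-2,\ t_i+d_j+2)$. By (3), this tick is $t_{i+1}$ and $j=e_{i+1}$. If it instead takes F10 with index $j$, it does so at distance less than 1 from $t_i+a_j$.

Give each reply the *label* $(i,j)$, where $t_i$ is the last tick at which its follower took a transition guarded by $g$, and $j$ is the index used in F3 or F10. We have shown that a reply with label $(i,j)$ occurs at a time $s$ with

$$|s-t_i-a_j|<1.\tag{4}$$

Every reply at time $s_i$ has label $(i-1,e_i)$. To see this, let its label be $(i',j)$. Then (1) and (4) give $|t_{i'}-t_{i-1}|<H+2$, so $i'=i-1$ by (2). They then give $|a_j-a_{e_i}|<2$, so $j=e_i$.

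In particular, a reply at $s_{N+1}$ has label $(N,0)$ and comes from $\mathsf{idle}_{p_h}$. Hence $e_1\cdots e_N$ is a path from $p_0$ to $p_h$.

*Step 4: what happens after a reply.* After a reply at time $s$ with label $(i,j)$, the follower must leave $\mathsf{out}$ by F5, F6 or F7.

If it uses F5 or F6 with index $l$, then $s+b_l$ is a tick. By (3) and (4), we have $i<N$, $j=l=e_{i+1}$ and $s+b_l=t_{i+1}$.

It can use F7 only if $i=N$. Suppose that $i<N$. By (2) and (4), $|s-t_{i+1}|<H$. So F7 would occur in the interval $J=(t_{i+1}+H,\ t_{i+1}+3H)$. By the same estimate, all replies with a label $(i',j')$, $i'\le i$, precede $J$. All other replies, and the beacon's arrival in $f$, occur after $t_{i+1}+4H-1$. Thus $f$ is empty throughout $J$, and F7 is disabled.

*Step 5: no monitor fails.* Suppose that a follower takes F5 for counter $\kappa$ at tick $t_i$. By Step 4, $\mathrm{op}(e_i)=\mathsf{inc}_\kappa$. Its clock is an integer at $t_i$, and all its later resets occur at integer clock values. So from then on its clock is an integer exactly at the times with fractional part $\varphi_i$.

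By Step 3, it takes F9 with indices $e_{i+1},\dots,e_h$ at the ticks $t_{i+1},\dots,t_h$, for some $h\ge i$. Since it ends in $\mathsf{done}$, it then takes F10. Call $(i,h)$ a *$\kappa$-span*. The conditions on F9, and Step 4 applied to the reply made by F10, show the following.

- (a) Rounds $i+1,\dots,h$ have phases different from $\varphi_i$, and none performs $\mathsf{zero}_\kappa$.
- (b) If $h<N$, then round $h+1$ has phase $\varphi_i$ and performs $\mathsf{dec}_\kappa$.

Since there is a reply with label $(i-1,e_i)$ for every round $i$, we also have the following.

- (c) Every $\mathsf{inc}_\kappa$ round $i$ starts a $\kappa$-span $(i,h)$. This is because, by Step 4, the replying follower must take F5.
- (d) Every $\mathsf{dec}_\kappa$ round is round $h+1$ for some $\kappa$-span $(i,h)$. This is because only F10, from $\mathsf{tok}_\kappa$, produces the required label.

Fix $\varphi$. We prove by induction over the rounds that the $\varphi$-monitor is in state $\kappa$ if its latest hit was an $\mathsf{inc}_\kappa$, and in state $0$ otherwise.

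If it is in state $\kappa$, then its latest hit starts a $\kappa$-span by (c). By (a) and (b), the next round, if there is one, is either a miss other than $\mathsf{zero}_\kappa$ or a hit with $\mathsf{dec}_\kappa$. Both preserve the claim.

If it is in state $0$, then only a hit with some $\mathsf{dec}_\kappa$ could violate the claim. By (d), (a) and (b), the previous hit would exist and be an $\mathsf{inc}_\kappa$, contrary to the induction hypothesis.

So the word is valid, and $M$ halts by Lemma 1. ∎

### 3.3 Undecidability Results

**Theorem 2 (Deadlocks).** *Deadlock detection is $\Sigma^0_1$-complete for one-clock gTAs with no invariants, two guard locations and one self-guard. In particular, on this class no computable function of $A$ bounds the least $n$, when there is one, for which $A^n$ reaches a deadlock.*

*Proof.* Hardness follows from Lemmas 2 and 3. For fixed $n$, the network $A^n$ is a timed automaton whose deadlocks form a computable union of regions, so their reachability is decidable [3]. Enumerating $n$ gives membership in $\Sigma_1^0$. A computable bound on $n$ would give decidability. ∎

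**Corollary 1.** *Timelock detection is undecidable for one-clock gTAs with two guard locations and a single invariant, which is not on a guard location.*

*Proof.* Add to $A_M$ a location $\mathsf{trap}$ with invariant $x<1$, and exactly two transitions. The first is $\hat q\to\mathsf{trap}$, with location guard $f$ and a reset. The second is $\mathsf{trap}\to\mathsf{done}$, with location guard $g$.

If $M$ halts, add to the computation of Lemma 2 a process that waits in $\hat q$ and enters $\mathsf{trap}$ at the end. No process can reach $g$ any more, so this is a timelock.

Conversely, consider a reachable timelock. Some process is in $\mathsf{trap}$, and a small positive delay is possible since the invariant is strict. Suppose that the processes outside $\mathsf{trap}$ violate the condition in (∗). Then one of them can reach $g$ through $\mathsf{busy}$ within that delay, using F4 first if necessary. All processes can then leave $\mathsf{trap}$, and time can diverge, a contradiction.

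Now delete all processes that ever entered $\mathsf{trap}$. They never occupied a guard location, and at least one process remains because $f$ was visited. What remains is a computation of some $A_M^n$ that ends in a deadlock. So $M$ halts by Lemma 3. ∎

We next explain why the construction has two guard locations and a self-guard. Write $\#q$ for the number of processes in $q$. *Global reachability* [6] asks whether some $A^n$ reaches a configuration that satisfies a given Boolean combination of conditions $\#q=0$ and $\#q\ge1$.

**Proposition 1.** *For one-clock gTAs without invariants that have no self-guard, or at most one guard location, deadlock detection reduces to global reachability.*

*Proof.* Call a transition *late* if its clock guard holds for all sufficiently large $x$. Every delay is allowed, and delays preserve deadlocks. So a deadlock is reachable iff some reachable configuration is *quiet*, meaning that no process has a late transition whose location guard is absent or satisfied.

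Without self-guards, quietness is a conjunction over the late transitions. A transition from $q$ contributes $\#q=0$ if it has no location guard, and $\#q=0\lor\#\gamma=0$ if it has location guard $\gamma$.

Now let $g$ be the only guard location. The first process to reach $g$ uses no location guard, so $g$ is reachable in some $A^n$ iff it is reachable in $A^1$. This is decidable. If $g$ is reachable and every late transition from $g$ has a location guard, then $A^1$ reaches a deadlock. Otherwise $g$ is empty in every reachable quiet configuration, and the conjunction above applies again. ∎

Given the algorithm for global reachability in the preprint [6], neither the number of guard locations nor the number of self-guards in Theorem 2 can be lowered. None of our other results depends on [6].

## 4 Optimal Cutoffs

We now turn to local languages, where Theorem 1 provides a cutoff. For $r\ge1$ we construct a gTA $B_{M,r}$ with guard locations $f_1,g_1,\dots,f_r,g_r$, no invariants and no self-guards.

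A process acts either as a *client* or as a *server* for one pair $(f_\nu,g_\nu)$. The client spells out a word by the times at which it tests the guards. Two servers that stay in $f_\nu$ and $g_\nu$ satisfy all tests of their pair. A single server has to move at every test. While doing so it runs one monitor, and it can serve *stop* only if that monitor has failed.

### 4.1 The Construction

Keep $L=4(R+1)$, and let $D_j=10L+4j$ for $0\le j\le R$.

**The Client.** There is a location $\mathsf{cl}_p$ for each state $p$ of $M$ and for a new state $\mathit{end}$. We regard index $0$ as leading from $p_h$ to $\mathit{end}$. A transition with guard $x=0$ leads from $\hat q$ to $\mathsf{cl}_{p_0}$.

For each $j\in\{0,\dots,R\}$, leading from $p$ to $p'$, a chain of $2r$ transitions through fresh locations connects $\mathsf{cl}_p$ to $\mathsf{cl}_{p'}$. Their location guards are $f_1,g_1,\dots,f_r,g_r$, in this order. The first transition has clock guard $|x-D_j|<1$ and resets $x$. The others have clock guard $x=0$.

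Suppose that a client starts chains $e_1,e_2,\dots$ at times $t_1,t_2,\dots$, and put $t_0=0$. Then

$$|t_i-t_{i-1}-D_{e_i}|<1.\tag{5}$$

We call this finite or infinite sequence a *schedule*. Index 0 can occur only at its end. Monitors read the other entries as rounds, with the fractional part of $t_i$ as phase.

**The Servers.** A server has to carry its monitor state through $f_\nu$ and $g_\nu$. It stores the state in the approximate value of its clock, while the fractional part retains the monitored phase.

A *ticket* is a pair $y=(\sigma,\mu)$ of a monitor state and a mark $\mu\in\{\text{hit},\text{miss}\}$. Assign distinct values $v_y\in\{L,2L,\dots,8L\}$ to the eight tickets. For each $\nu\in\{1,\dots,r\}$ there are private locations $\mathsf{mon}_\sigma$ and $\mathsf{pre}_y$, and the following transitions. None has a location guard.

| | Transition | Clock guard | Reset |
|---|---|---|---|
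| S1 | $\hat q\to\mathsf{mon}_0$ | $0<x<2$ | yes |
| S2 | $\mathsf{mon}_\sigma\to\mathsf{pre}_y$ | $x=D_j-1+\eta-v_y$ | yes |
| S3 | $\mathsf{pre}_y\to f_\nu$ | $x=v_y-1$ | |
| S4 | $f_\nu\to g_\nu$ | $x=v_y$ if $\mu=\text{hit}$; $\ 0<\lvert x-v_y\rvert<1$ if $\mu=\text{miss}$ | |
| S5 | $g_\nu\to\mathsf{mon}_{\sigma'}$ | $x=v_y+1$ | yes |

Here $y=(\sigma',\mu)$ ranges over all tickets and $\eta\in\{-1,0,1\}$. Transition S2 is present in two cases:

- $j\ge1$, and a monitor moves from $\sigma$ to $\sigma'$ on $\mathrm{op}(j)$ with mark $\mu$;
- $j=0$ and $\sigma=\sigma'=\mathsf{err}$.

### 4.2 What One Server Can Do

**Lemma 4.** *Consider a schedule and a phase $\varphi$. If the schedule contains index 0, assume that the $\varphi$-monitor is in $\mathsf{err}$ after the preceding rounds. Then a server has a run that takes S4 at every time $t_i$, $i\ge1$.*

*Proof.* Put $n_0=\varphi$, so that $|t_0-n_0|<1$. If $|t_{i-1}-n_{i-1}|<1$, then $|t_i-n_{i-1}-D_{e_i}|<2$ by (5). We can therefore choose $\eta_i\in\{-1,0,1\}$ such that $n_i=n_{i-1}+D_{e_i}+\eta_i$ satisfies $|t_i-n_i|<1$. Every $n_i$ has fractional part $\varphi$. Hence $t_i$ has fractional part $\varphi$ iff $t_i=n_i$.

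The server takes S1 at time $n_0+1$. For entry $i$, it uses the ticket $y$ whose state is that of the $\varphi$-monitor after this entry ($\mathsf{err}$ if $e_i=0$), and whose mark is hit iff $t_i=n_i$. It takes S2, with $j=e_i$ and $\eta=\eta_i$, at time $n_i-v_y$. It then takes S3 at $n_i-1$, S4 at $t_i$, and S5 at $n_i+1$. All clock guards hold. ∎

Without invariants, a server can wait in a guard location and leave it with another ticket. The next proof shows that it would then be late for the client.

**Lemma 5.** *Consider a schedule with $N+1$ entries and $e_{N+1}=0$. If a server takes S4 at each of $t_1,\dots,t_{N+1}$, then some monitor is in $\mathsf{err}$ after the first $N$ rounds.*

*Proof.* After S1, the server repeats the cycle S2–S5. In cycle $i$, let it take S2 with parameters $j_i,\eta_i,y_i$. Let it take S4 with ticket $y_i'$ at time $u_i$ and clock value $v_{y_i'}+\varepsilon_i$, where $|\varepsilon_i|<1$. If the cycle is completed, let S5 use ticket $y_i''$. There is no reset between S3 and S5, so

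$$\alpha_i=v_{y_i'}-v_{y_i}\qquad\text{and}\qquad\beta_i=v_{y_i''}-v_{y_i'}$$

are nonnegative multiples of $L$. Transition S5 occurs at time $u_i+\beta_i+1-\varepsilon_i$. Put $u_0=\beta_0=0$, and write the time of S1 as $1-\varepsilon_0$, where $|\varepsilon_0|<1$. Adding up the delays gives

$$u_i-u_{i-1}=D_{j_i}+\alpha_i+\beta_{i-1}+\eta_i+\varepsilon_i-\varepsilon_{i-1}.\tag{6}$$

Thus $u_i-u_{i-1}>10L-3$, whereas $t_i-t_{i-1}<11L-3<2(10L-3)$. Every $t_i$ occurs among $u_0,u_1,\dots$, and by these bounds no member of that sequence lies strictly between $t_{i-1}$ and $t_i$. Hence $u_i=t_i$ for $i\le N+1$.

Comparing (5) and (6), we obtain

$$|D_{j_i}+\alpha_i+\beta_{i-1}-D_{e_i}|<4\qquad(1\le i\le N+1).$$

The number between the bars is a multiple of 4, so it is 0. Any two of the $D_j$ differ by less than $L$. Therefore $\alpha_i=\beta_{i-1}=0$ and $j_i=e_i$. In particular, $y_i=y_i'=y_i''$ for $i\le N$.

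Let $\varphi$ be the fractional part of the time of S1. All later resets occur at integer clock values. So for $i\le N$, the mark of $y_i$ is hit iff $\varepsilon_i=0$, which holds iff $t_i$ has fractional part $\varphi$. By induction, after cycle $i\le N$ the server is in $\mathsf{mon}_\sigma$, where $\sigma$ is the state of the $\varphi$-monitor after round $i$. Since $j_{N+1}=0$, this state is $\mathsf{err}$ for $i=N$. ∎

### 4.3 The Gap

**Theorem 3 (Optimal Cutoffs).** *For every $r\ge1$ and every two-counter machine $M$, one can construct a one-clock gTA $B_{M,r}$ with $2r$ guard locations, no invariants and no self-guards, such that*

$$\mathrm{opt}(B_{M,r})=\begin{cases}2r+1&\text{if $M$ halts,}\\ r+1&\text{otherwise.}\end{cases}$$

*Proof.* No transition returns to $\hat q$. So each process has at most one role, and only servers for $\nu$ visit $f_\nu$ or $g_\nu$.

Suppose that $M$ does not halt, and consider any behavior of process 1 in $B_{M,r}^\infty$. If it is not a client, it uses no location guard and needs no other process. If it is a client, consider its schedule. If the schedule contains index 0, the preceding instructions form a path from $p_0$ to $p_h$. By Lemma 1, some $\varphi$-monitor reaches $\mathsf{err}$ on these rounds. If the schedule does not contain 0, take any $\varphi$.

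For each $\nu$, add one server that runs as in Lemma 4. At each $t_i$, schedule its step S4 after the client's test of $f_\nu$ and before its test of $g_\nu$, as far as the client performs these tests. This realizes the behavior with $r+1$ processes. Fewer do not suffice, since a client can complete a first chain, and this requires a server for every $\nu$.

Now suppose that $M$ halts. Theorem 1 gives $\mathrm{opt}(B_{M,r})\le2r+1$. Take a valid word with $N$ rounds, and put

$$t_i=D_{e_1}+\dots+D_{e_i}+\varphi_i\quad(1\le i\le N),\qquad e_{N+1}=0,\qquad t_{N+1}=t_N+D_0.$$

These times satisfy (5). Let $\rho$ be the client behavior that completes all $N+1$ chains of this schedule. Then $\rho\in\mathcal L_1(B_{M,r}^\infty)$. Indeed, for each $\nu$, let two servers follow Lemma 4 for the first entry alone, and let one remain in $f_\nu$ and the other in $g_\nu$.

Assume that $\rho$ is realized with at most $2r$ processes. Then some $\nu$ has at most one server. At each $t_i$, the client sees a process in $f_\nu$ and then, without delay, a process in $g_\nu$. So this server exists and takes S4 at each $t_i$. By Lemma 5, some monitor reaches $\mathsf{err}$, which contradicts validity. ∎

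**Corollary 2.** *Consider cutoffs for $m=1$ of one-clock gTAs without invariants.*

1. *Let $k\ge2$ be even and $k/2+1\le c\le k$. The set of such automata that have $k$ guard locations and admit the cutoff $c$ is not recursively enumerable.*
2. *No algorithm computes, for every such $A$, a cutoff of at most $(2-\varepsilon)\,\mathrm{opt}(A)$, for any fixed $\varepsilon>0$.*

*Proof.* For the first claim, $c$ is a cutoff for $B_{M,k/2}$ iff $M$ does not halt. For the second, fix $r\ge1$ with $r+1>1/\varepsilon$, so that $(2-\varepsilon)(r+1)<2r+1$. On input $B_{M,r}$, the algorithm would return a number below $2r+1$ iff $M$ does not halt. ∎

The first claim says that no sound, effective proof system certifies every case in which Theorem 1 can be improved by one process.

*Remark 1.* Two guard locations are necessary here. If $A$ has no invariants and at most one guard location, then $\mathrm{opt}(A)\le2$ by Theorem 1. It equals 1 iff no computation of $A^2$ uses a transition with a location guard, which is decidable [3].

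## 5 Conclusion

For one-clock DTNs without invariants, the cutoff $m+k$ has no computable counterpart for global deadlocks, even when $k=2$. For $m=1$ and even $k\ge2$, every algorithm that computes cutoffs must return at least $k+1$ on some automaton for which $k/2+1$ suffices. Neither result restricts the summary automaton of [4], which describes local behavior without recording how many processes produce it.

We do not know whether some algorithm achieves the factor 2, or any constant factor. Both constructions also use equality tests on clocks, and we leave open whether the results persist without them.

## References

1. Abdulla, P.A., Deneux, J., Mahata, P.: Multi-clock timed networks. LICS (2004)
2. Abdulla, P.A., Jonsson, B.: Model checking of systems with many identical timed processes. Theor. Comput. Sci. 290 (2003)
3. Alur, R., Dill, D.L.: A theory of timed automata. Theor. Comput. Sci. 126 (1994)
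4. André, É., Eichler, P., Jacobs, S., Karra, S.L.: Parameterized verification of disjunctive timed networks. VMCAI (2024). arXiv:2305.07295
5. André, É., Jacobs, S., Karra, S.L., Sankur, O.: Parameterized verification of timed networks with clock invariants. FSTTCS (2025)
6. André, É., Jacobs, S., Karra, S.L., Sankur, O.: Preprint version of [5] (2024). arXiv:2408.05190
7. André, É., Jacobs, S., Lefaucheux, E.: Parametric disjunctive timed networks. CSL (2026). arXiv:2512.04991
8. Außerlechner, S., Jacobs, S., Khalimov, A.: Tight cutoffs for guarded protocols with fairness. VMCAI (2016)
9. Demri, S., Lazić, R.: LTL with the freeze quantifier and register automata. ACM Trans. Comput. Log. 10 (2009)
10. Emerson, E.A., Kahlon, V.: Reducing model checking of the many to the few. CADE (2000)
11. Figueira, D., Hofman, P., Lasota, S.: Relating timed and register automata. Math. Struct. Comput. Sci. 26 (2016)
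12. Guillou, L., Mascle, C., Waldburger, N.: Parameterized broadcast networks with registers: from NP to the frontiers of decidability. FoSSaCS (2024)
13. Jacobs, S., Sakr, M.: Analyzing guarded protocols: better cutoffs, more systems, more expressivity. VMCAI (2018)
14. Lasota, S., Walukiewicz, I.: Alternating timed automata. ACM Trans. Comput. Log. 9 (2008)
15. Minsky, M.L.: Computation: Finite and Infinite Machines. Prentice-Hall (1967)
16. Spalazzi, L., Spegni, F.: Parameterized model checking of networks of timed automata with Boolean guards. Theor. Comput. Sci. 813 (2020)
17. Valero Ruiz, V., de Frutos Escrig, D., Cuartero Gómez, F.: On non-decidability of reachability for timed-arc Petri nets. PNPM (1999)
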